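# Extrapolated Score Ascent: The Exact Trade-off Between Parallel Chains and Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference with the inclusive Kullback-Leibler (KL) divergence requires posterior expectations, which can be estimated by running many Markov chains in parallel. Adding chains lowers the variance, but is generally thought to leave the initialization bias untouched. We show that, for reversible kernels, chains can be exchanged for mixing, and we determine the exact rate of exchange. For $N$ warm-started chains of length $T\gg\log N$ and relaxation time $\tau$, the minimax error of strongly convex Markov chain gradient descent is $N^{-F(x)+o(1)}$. Here $x=\pi T/(\tau\log N)$, and $F(x)=\frac2\pi\big(\arcsin\sqrt x+\sqrt{x(1-x)}\big)$ for $x\le1$. The same law governs the mean-squared error of parallel Markov chain Monte Carlo. Independent chains attain it with explicit signed weights over time, and no resampling of chains can improve it. In particular, the rate of $N$ exact samples is reached after $\frac\tau\pi\log N$ steps, whereas burn-in needs $\frac\tau2\log N$.

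## 1 Introduction

Given a Bayesian posterior $\Pi$, variational inference selects an approximation $q(\cdot;\lambda)$ from a tractable family. The inclusive divergence $d_{\mathrm{KL}}(\Pi\,\|\,q(\cdot;\lambda))$ is an attractive criterion because it penalizes approximations that miss posterior mass. Its gradient, however, is an expectation under $\Pi$.

Naesseth et al. (2020) and Ou and Song (2020) estimate this gradient with a Markov chain. Kim et al. (2022) unified these methods as Markov chain score ascent (MCSA), an instance of Markov chain gradient descent (MCGD). They proposed parallel MCSA (pMCSA), arguing that slow mixing is worth accepting in return for the low variance of $N$ parallel chains. This raises a basic question: **how much mixing can parallel chains replace?**

The usual answer is none. Every chain carries the same bias, of order $e^{-T/\tau}$ after $T$ steps, so averaging leaves a squared error of order $e^{-2T/\tau}$ however large $N$ is. This reasoning underlies both the classical analysis of parallel simulation (Glynn and Heidelberger, 1992) and current many-chain practice (Margossian and Gelman, 2023).

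We show that this answer is wrong for reversible kernels. The correct answer is expressed by the function

$$
F(x)=\frac2\pi\int_0^{\min(x,1)}\sqrt{\frac{1-v}{v}}\,dv=
\begin{cases}\frac2\pi\big(\arcsin\sqrt x+\sqrt{x(1-x)}\big),&0\le x\le1,\\ 1,&x\ge1.\end{cases}
$$

Throughout, $\pi$ is the circle constant and $\Pi$ is the target.

**Contribution Summary**

❶ We determine the minimax exponent of MCGD jointly in the number of chains, their length, and the relaxation time (**Theorem 1**).

❷ We prove the lower bound for all gradient-based algorithms, including those that clone, discard, or restart chains (**Theorem 2**).

❸ We attain it with a new scheme, extrapolated MCSA (xMCSA), which uses as many transitions as pMCSA (**Theorem 3**).

❹ We show that pMCSA is polynomially suboptimal in $N$ when its chains are short, and that the improvement is impossible without reversibility (**Proposition 1**).

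## 2 Background

### 2.1 Inclusive KL Minimization with Parallel Chains

Let $f(\lambda)=d_{\mathrm{KL}}(\Pi\,\|\,q(\cdot;\lambda))$ and $g(\lambda,z)=-\nabla_\lambda\log q(z;\lambda)$, so that $\nabla f(\lambda)=\mathbb E_\Pi\, g(\lambda,z)$. Given a $\Pi$-invariant kernel $K$, pMCSA iterates

$$
z_t^{(n)}\sim K(z_{t-1}^{(n)},\cdot),\qquad
\lambda_t=\lambda_{t-1}-\frac{\gamma_t}{N}\sum_{n=1}^N g(\lambda_{t-1},z_t^{(n)}).\tag{1}
$$

Only the kernel evaluates the model. We therefore measure running time by the number $T$ of successive kernel applications.

### 2.2 Markov Chain Gradient Descent

MCGD (Duchi et al., 2012) allows any objective whose gradient has the form $\mathbb E_\Pi\, g(\lambda,z)$. The choice $g(\lambda,z)=\lambda-h(z)$ gives $f(\lambda)-\min f=\frac12(\lambda-\mathbb E_\Pi h)^2$. Estimating an expectation by Markov chain Monte Carlo (MCMC) is thus a special case.

## 3 The Minimax Rate of Parallel Markov Chain Gradient Descent

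### 3.1 Technical Assumptions

**Assumption 1 (Kernel).** $K$ is $\Pi$-reversible, and its spectrum on the mean-zero functions $L_0^2(\Pi)$ lies in $[-1,\rho]$, where $\rho=1-1/\tau$ and $\tau>1$.

For example, independent Metropolis-Hastings with maximal importance weight $w^*$ has $\tau=w^*$ (Liu, 1996). Our results also cover families $K_\lambda$ with a common $\tau$: the upper bound uses one member of the family, and the lower bounds use constant families.

**Assumption 2 (Initialization).** The initial distribution $\nu$ satisfies $\|d\nu/d\Pi-1\|_{L^2(\Pi)}\le\chi$, where $\chi\ge1$.

**Assumption 3 (Objective).** $f$ is $\mu$-strongly convex on a compact convex set $\Lambda$, with gradient $\mathbb E_\Pi\, g(\lambda,z)$. For all $\lambda\in\Lambda$, we have $\mathbb E\|g(\lambda,z)\|^2\le G^2$ under $z\sim\Pi$ and under $z\sim\nu K^t$ for every $t\ge0$.

A bounded score implies this moment condition. Next, we specify the competing algorithms. A draw from $\nu$ has *depth* zero, and applying $K$ to a state of depth $t$, with fresh randomness, produces a state of depth $t+1$.

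**Definition 1.** An *$(N,T)$-algorithm* makes at most $NT$ draws from $\nu$ and at most $NT$ applications of $K$, each to any earlier state of depth less than $T$. It may evaluate $g$ at any parameter and any generated state. Its choices may be randomized and may depend on all gradient values seen so far. It receives no other information besides $\Lambda$ and the constants above.

Taking the supremum over problems that satisfy Assumptions 1–3 with $\chi=1$, define

$$
\mathcal R(N,T,\tau)=\inf_{(N,T)\text{-algorithms}}\ \sup_{\text{problems}}\ \frac{\mu}{G^2}\,\mathbb E\big[f(\hat\lambda)-\min_\Lambda f\big].
$$

### 3.2 The Exchange Rate

**Theorem 1.** *Suppose that $N$ exceeds an absolute constant, $T\ge4\log N$, and $\tau/\log N\le T\le\tau\log N$. Put $x=\pi T/(\tau\log N)$. Then, with absolute implied constants,*

$$
\log\frac1{\mathcal R(N,T,\tau)}=\Big(1+O\Big(\sqrt{\tfrac{\log N}{T}}\Big)\Big)F(x)\log N+O(\log\log N).
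$$

*In particular, $\mathcal R=N^{-F(x)+o(1)}$ when $N\to\infty$ and $T/\log N\to\infty$. If $T\ge\log^3N$, then $\mathcal R$ equals $N^{-F(x)}$ up to powers of $\log N$.*

*Proof.* See Appendix A.1.

**A Sharp Threshold.** We have $F(x)=1$ exactly when $x\ge1$. The rate $N^{-1+o(1)}$ of exact sampling is therefore reached at $T\sim\frac\tau\pi\log N$, and at no smaller multiple of $\tau\log N$.

**Chains That Have Not Mixed.** Since $F(x)\sim\frac4\pi\sqrt x$ near zero,

$$
\mathcal R=\exp\Big(-(4+o(1))\sqrt{\tfrac{T\log N}{\pi\tau}}\Big)
$$

whenever $x\to0$, $T/\log N\to\infty$, and $T\log N/\tau\gg(\log\log N)^2$. Chains of length $\tau/100$, for instance, give a vanishing error as $N\to\infty$ with $\log N=o(\tau)$. In this regime the exponent depends on the resources through the product $T\log N$, so *squaring the number of chains halves the length they need*.

**Table 1: Exponents $e$ in the worst-case error $N^{-e+o(1)}$.**

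| | Exponent | $x=0.1$ | $x=0.25$ | $x=0.5$ | $x=1$ | $x=\pi/2$ |
|---|---|---|---|---|---|---|
| Burn-in | $\min(1,2x/\pi)$ | 0.06 | 0.16 | 0.32 | 0.64 | 1 |
| Minimax, attained by xMCSA | $F(x)$ | 0.40 | 0.61 | 0.82 | 1 | 1 |

## 4 The Limits of Parallel Chains

### 4.1 Parallel Score Ascent and Nonreversible Kernels

The usual bias floor does hold in two situations.

**Proposition 1.** *Let $\chi=1$, and let $N$ and $T$ be arbitrary.*

1. *There is an inclusive KL problem satisfying Assumptions 1–3 on which recursion (1), with $\lambda_0=0$ and any deterministic stepsizes in $[0,1]$, has expected error at least $G^2\rho^{2T}/(20\mu)$. The same holds for every fixed convex combination of its iterates.*
2. *If Assumption 1 is replaced by $\Pi$-invariance and $\|K\|_{L_0^2(\Pi)}\le\rho$, then every $(N,T)$-algorithm has worst-case expected error at least $G^2\rho^{2T}/(20\mu)$.*

*Proof.* See Appendix A.2.

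**Discussion.** Since $\rho^{2T}=N^{-2x/\pi+o(1)}$ as $\tau\to\infty$, pMCSA cannot improve on the first row of Table 1. By the second part, no analysis that uses only the contraction rate $\rho$ can improve on it either.

### 4.2 Arbitrary Algorithms

**Theorem 2.** *Let $\tau>2$ and $M=NT/\tau$, and suppose that $k=\frac1\pi\log M\ge1$. Put $\rho'=1-(1+1/k)/\tau$ and $x_+=\frac Tk\log\frac1{\rho'}$. Then*

$$
\mathcal R(N,T,\tau)\ge\frac{M^{-F(x_+)}}{250\,k^2}.
$$

*The bound already holds for inclusive KL minimization with a Gaussian target and a one-parameter Gaussian location family.*

*Proof.* See Appendix A.3.

**Discussion.** Since $F\le1$, the error is at least $\tau/(NT)$ up to logarithms. No allocation of a fixed budget among chains makes the rate independent of mixing. The hard instances have $g(\lambda,z)=\lambda-h(z)$, so the bound also applies to estimating $\mathbb E_\Pi h$ from observed values of $h$.

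## 5 Extrapolated Markov Chain Score Ascent

### 5.1 The Scheme

For a reversible chain, the bias at time $t$ is a signed mixture of geometric sequences $r^t$. Many chains measure this transient accurately, which makes it possible to cancel it. Weighting time $t$ by $a_t$ multiplies the mode $r$ by

$$A(r)=\sum_{t=0}^Ta_tr^t,$$

and inflates the noise by at most $\|a\|_1=\sum_t|a_t|$. We need $A(1)\approx1$ and $A\approx0$ on $[-1,\rho]$, with $\|a\|_1\ll\sqrt N$.

Assume that $\chi^2N\ge e^\pi$ and $T>\log(\chi^2N)$. In this section, set

$$
k=\frac{\log(\chi^2N)}\pi,\qquad S=T-\sqrt{\pi kT},\qquad c=\min\Big(\frac S\tau,k\Big),\qquad \varepsilon=(\chi^2N)^{-F(c/k)/2}.
$$

Let $W(s)=\cos(ks-c\tanh s)\operatorname{sech}^2s$ and $Z=\int_{\mathbb R}W(s)\,ds$. The weights are

$$
a_t=\frac1Z\int_{\mathbb R}W(s)\,e^{-S\operatorname{sech}s}\,\frac{(S\operatorname{sech}s)^t}{t!}\,ds,\qquad t=0,\dots,T.\tag{2}
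$$

Thus each chain is read at a Poisson time with mean $S\operatorname{sech}s$, and the reading receives the oscillating weight $W(s)$.

> **Algorithm 1: xMCSA**
>
> 1. Run $N$ independent chains $z_0^{(n)},\dots,z_T^{(n)}$ from $\nu$ with the kernel $K$. Choose any $\lambda_1\in\Lambda$.
> 2. For $n=1,\dots,N$, set
> $$\hat g_n=\sum_{t=0}^Ta_t\,g(\lambda_n,z_t^{(n)}),\qquad \lambda_{n+1}=\operatorname{Proj}_\Lambda\Big(\lambda_n-\frac{4\,\hat g_n}{\mu(n+1)}\Big).$$
> 3. Return $\hat\lambda=\frac2{N(N+1)}\sum_{n=1}^Nn\lambda_n$.

**Proposition 2.** *The weights (2) satisfy the following bounds.*

1. *$|A(1)-1|\le3k\varepsilon$ and $\|a\|_1\le3k\chi\sqrt N\,\varepsilon$.*
2. *$|A(r)|\le16k^2\varepsilon$ for $r\in[-1,\rho]$.*
3. *$|A(r)|\le16k^2\max(\varepsilon,e^{-(1-r)S})$ for all $r\in[-1,1]$.*

*Proof.* See Appendix A.4.

**Theorem 3.** *Under Assumptions 1–3, xMCSA satisfies*

$$
\mathbb E\big[f(\hat\lambda)-\min_\Lambda f\big]\le400\,k^4\,\frac{\chi^2G^2}{\mu}\,(\chi^2N)^{-F(c/k)}.
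$$

*If $h$ has second moment at most $G^2$ under $\Pi$ and every $\nu K^t$, then $\frac1N\sum_{n,t}a_th(z_t^{(n)})$ estimates $\mathbb E_\Pi h$ with mean-squared error at most $400k^4\chi^2G^2(\chi^2N)^{-F(c/k)}$.*

*Proof.* See Appendix A.5.

**Discussion.** The bounds have no explicit dependence on dimension, and one set of weights serves every kernel and objective in the class. The third part of Proposition 2 protects against underestimating $\tau$. Up to the factor $16k^2$, a mode slower than assumed is still reduced either to $\varepsilon$ or to the level left by a burn-in of length $S$.

### 5.2 Computational Cost Comparison

Both pMCSA and xMCSA apply the kernel $NT$ times in $T$ rounds. They evaluate $NT$ and $N(T+1)$ scores, respectively. The chains of xMCSA do not communicate, and its parameter updates do not evaluate the model. In general it must store the trajectories. For an exponential family, one weighted sum of sufficient statistics per chain suffices.

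## 6 Related Works

**Optimization with Markovian Gradients.** Duchi et al. (2012) proved upper and lower bounds involving the mixing time. The case for pMCSA in Kim et al. (2022) draws on the analysis of Doan et al. (2020). Dorfman and Levy (2022), Even (2023), Beznosikov et al. (2023), and Sarkar et al. (2026) refine the theory for a single chain. Khodadadian et al. (2022) obtain a linear speedup from multiple chains after a transient. To our knowledge, no earlier result determines the minimax effect of parallelism on the transient itself.

**Many Short Chains.** Glynn and Heidelberger (1992) analyze burn-in for parallel simulation, and Geyer (1992) argues against relying on short runs. Margossian and Gelman (2023), Sountsov et al. (2024), and Robnik and Seljak (2026) study the many-chain regime on modern hardware. Other methods reduce bias or running time by using more structure: coupled kernels (Jacob et al., 2020), speculative Metropolis steps (Brockwell, 2006), or a fitted model of the dynamics (Wu et al., 2017).

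**Extrapolation and Optimal Recovery.** Suppressing a spectrum with a polynomial is the idea of Chebyshev acceleration (Golub and Varga, 1961), which Fox and Parker (2017) apply to Gaussian Gibbs samplers. Our lower bound uses the duality between linear estimators and two-point tests (Donoho, 1994; Polyanskiy and Wu, 2019). Bounding the resulting program by complex analysis follows Polyanskiy et al. (2017). A logarithmic gain in prediction horizon also appears in the unseen species problem (Orlitsky et al., 2016).

The closest analytic result is that of Brown and Grabovsky (2024), who find sharp power laws for extrapolating completely monotone functions to a finite point. Our problem concerns the limit at infinity under a spectral gap, and has a different exponent.

## 7 Discussions

For reversible kernels, low variance can be converted into low bias, at a rate given exactly by $F$. Interaction between chains does not improve this rate.

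**Limitations.** First, the lower bound concerns algorithms that see only gradient values. It does not cover those that use importance weights, the geometry of the states, or the internal randomness of the kernel. Second, the bounds match for warm starts and $T\gg\log N$. For large $\chi$, we do not claim that Theorem 3 is sharp. Third, xMCSA holds the kernel fixed while sampling, and its guarantee requires an upper bound on $\tau$. Finally, the logarithmic factors are not optimized and we report no experiments, so the gain at moderate $N$ remains to be determined.

## A Proofs

### A.1 Proof of Theorem 1

The function $F$ is nondecreasing and concave, with $F(0)=0$. Hence $F(ux)\ge uF(x)$ for $0\le u\le1$, and $F(ux)\le uF(x)$ for $u\ge1$.

In Theorem 3 with $\chi=1$, we have $c/k=\min\{1,\,x(1-\sqrt{\log N/T})\}$. Therefore

$$\log(1/\mathcal R)\ge\big(1-\sqrt{\log N/T}\big)F(x)\log N-O(\log\log N).$$

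For the converse, the hypotheses give $\log M=\log N+O(\log\log N)$ and $1/\tau\le\log N/T\le1/4$. In Theorem 2, this yields

$$x_+\le x\Big(1+O\Big(\frac1\tau+\frac{\log\log N}{\log N}\Big)\Big).$$

Thus $\log(1/\mathcal R)\le(1+O(1/\tau))F(x)\log N+O(\log\log N)$. Since $1/\tau\le\sqrt{\log N/T}$, the claim follows. ∎

### A.2 Proof of Proposition 1

**Gaussian Test Problems.** All our lower bounds use the following construction. Take a square matrix $B$ with $\|B\|\le\rho$, a unit vector $v$, and a vector $\theta$ with $\|\theta\|^2\le5/8$. Let

$$\Pi=\mathcal N(\theta,I),\qquad\nu=\mathcal N(0,I),\qquad q(\cdot;\lambda)=\mathcal N(\lambda v,I),\qquad\Lambda=[-1,1],$$

and let $K$ be the transition

$$z'=\theta+B(z-\theta)+(I-BB^\top)^{1/2}\xi,\qquad\xi\sim\mathcal N(0,I).$$

This kernel is $\Pi$-invariant, and it is reversible when $B$ is symmetric. Its norm on $L_0^2(\Pi)$ is $\|B\|$, by the Hermite expansion. Moreover, $\|d\nu/d\Pi-1\|_{L^2(\Pi)}^2=e^{\|\theta\|^2}-1\le1$.

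The inclusive KL objective satisfies

$$g(\lambda,z)=\lambda-\langle v,z\rangle,\qquad f(\lambda)-\min f=\tfrac12(\lambda-\langle v,\theta\rangle)^2.$$

A state of depth $t$ can be written as $z=z^\circ+(I-B^t)\theta$, where $z^\circ$ is generated by the same noise with $\theta=0$. The algorithm therefore observes only

$$\langle v,z\rangle=\langle v,z^\circ\rangle+\beta_t,\qquad\beta_t=\langle v,(I-B^t)\theta\rangle.\tag{3}$$

In each example below, $|\beta_t|\le\|\theta\|\le1$ for all $t$. Assumption 3 then holds with $\mu=1$ and $G^2=5$.

**Part 1.** In dimension one, take $B=\rho$, $v=1$, and $\theta=3/4$. Each iterate of (1) is a deterministic convex combination of zero and of states of depth at most $T$. Its mean is at most $\theta(1-\rho^T)$, so its expected error is at least $\frac9{32}\rho^{2T}>\frac5{20}\rho^{2T}$. The same argument applies to convex combinations of iterates.

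**Part 2.** Use coordinates $0,\dots,J$ with $J>T$. Set $(Bz)_i=\rho z_{i+1}$ for $i<J$ and $(Bz)_J=0$, and take $v_i\propto\rho^i$. Let $\theta$ be the restriction of $v$ to the coordinates $i\ge T$, rescaled to have norm $3/4$.

Then $\beta_t=\sum_{i<t}v_i\theta_i$, which vanishes for $t\le T$. By (3), the problems with parameters $\theta$ and $-\theta$ produce identically distributed observations. One of them has expected error at least $\frac12\langle v,\theta\rangle^2$. This tends to $\frac9{32}\rho^{2T}$ as $J\to\infty$. ∎

### A.3 Proof of Theorem 2

We prove an extremal inequality for polynomials, dualize it to obtain a nearly invisible transient, and realize that transient by a Gaussian chain.

**Lemma 1.** *Let $0<\rho'<1$, $k>0$, and $x=\frac Tk\log\frac1{\rho'}$. Every real polynomial $A(r)=\sum_{t=0}^Ta_tr^t$ satisfies*

$$\max\Big\{\max_{[0,\rho']}|A|,\ e^{-\pi k/2}\|a\|_1\Big\}\ge e^{-\pi kF(x)/2}\,|A(1)|.$$

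*Proof.* For $x\ge1$, this follows from $\|a\|_1\ge|A(1)|$. Let $x<1$. On the strip $0<\operatorname{Re}y<\pi/2$, define

$$\omega(y)=\frac kT\Big(\sin y-\frac{1-x}{\sin y}\Big),\qquad H(y)=A\big(e^{-\omega(y)}\big)\,e^{ky-k(1-x)\cot y}.$$

The function $H$ is holomorphic and extends continuously to the boundary except at $0$. Both $\sin y$ and $1/\sin y$ have nonnegative real part in the strip, so

$$\big|A(e^{-\omega(y)})\big|\le\|a\|_1\exp\Big(k(1-x)\operatorname{Re}\frac1{\sin y}\Big).$$

Since $1/\sin y-\cot y=\tan(y/2)$ has modulus at most one there, $H$ is bounded.

On both boundary lines, $\cot y$ is imaginary. On $\operatorname{Re}y=0$, the number $\omega(y)$ is also imaginary, so $|H|\le\|a\|_1$. On $\operatorname{Re}y=\pi/2$, we have $\sin y\ge1$, so $\omega(y)\ge kx/T=\log(1/\rho')$. Hence $|H|\le e^{\pi k/2}\max_{[0,\rho']}|A|$ on that line.

The maximum principle for bounded holomorphic functions allows finitely many exceptional boundary points (Lindelöf). Thus $|H|$ is bounded throughout the strip by the larger of these two quantities. At $y_0=\arccos\sqrt x$, we have $\omega(y_0)=0$, and so

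$$|H(y_0)|=|A(1)|\exp\Big(k\big(\tfrac\pi2-\arcsin\sqrt x-\sqrt{x(1-x)}\big)\Big)=|A(1)|\,e^{\pi k/2-\pi kF(x)/2}.$$

Dividing by $e^{\pi k/2}$ proves the lemma. ∎

**A Nearly Invisible Transient.** With the notation of Theorem 2, put $\eta=e^{-\pi k/2}=M^{-1/2}$ and $\Delta=M^{-F(x_+)/2}$. Consider the compact convex set

$$\mathcal C=\operatorname{conv}\big\{\pm(1,r,\dots,r^T):0\le r\le\rho'\big\}+[-\eta,\eta]^{T+1}.$$

Its support function at $a$ is $\max_{[0,\rho']}|A|+\eta\|a\|_1$. By Lemma 1, this is at least $\Delta\sum_ta_t$ for every $a$. Hence $\Delta(1,\dots,1)\in\mathcal C$.

Consequently, there are probabilities $p_1,\dots,p_J>0$ summing to one, signs $\sigma_i$, and points $r_i\in[0,\rho']$ such that

$$e_t:=\Delta-\sum_{i=1}^J\sigma_ip_ir_i^t\quad\text{satisfies}\quad|e_t|\le\eta\qquad(0\le t\le T).$$

**A Reversible Chain with This Transient.** Use the construction of Appendix A.2 on coordinates $0,\dots,J$, with

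$$B=\operatorname{diag}(\rho,r_1,\dots,r_J),\qquad v_0=\sqrt{1/2},\qquad v_i=\sqrt{p_i/2}.$$

Let $\alpha=1/(4k)$ and $\theta_i=u_i/v_i$, where

$$u_i=-\alpha\sigma_ip_i\,\frac{1-\rho}{\rho-r_i}\quad(i\ge1),\qquad u_0=\alpha\Delta-\sum_{i\ge1}u_i.$$

Since $\rho-r_i\ge(1-\rho)/k$, we have $|u_i|\le\alpha kp_i$ for $i\ge1$, and $|u_0|\le2\alpha k$. Thus $\|\theta\|^2\le10\alpha^2k^2=5/8$, as required.

The minimizer is $\langle v,\theta\rangle=\alpha\Delta$. Writing $r_0=\rho$, we have $\beta_t=\sum_{i\ge0}u_i(1-r_i^t)$. Therefore $\beta_0=0$ and

$$\beta_{t+1}-\rho\beta_t=\sum_{i\ge0}u_i\big[(1-\rho)+(\rho-r_i)r_i^t\big]=(1-\rho)\,\alpha e_t.\tag{4}$$

**Bound on the Information.** Compare the problems with parameters $\pm\theta$. For each generated state, of depth $t$ say, reveal $z_1^\circ,\dots,z_J^\circ$ and $U=v_0z_0^\circ\pm\beta_t$. By (3), these determine every gradient at that state.

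Initial draws have the same law under both signs, and so do the transitions of $z_1^\circ,\dots,z_J^\circ$. By (4), applying $K$ at depth $t<T$ produces

$$U'=\rho U\pm(1-\rho)\alpha e_t+\sqrt{(1-\rho^2)/2}\;\xi_0,$$

where $\xi_0$ is a fresh standard normal, independent of the other coordinates. Given the entire past, the KL divergence contributed by this transition is

$$\frac{4(1-\rho)^2\alpha^2e_t^2}{1-\rho^2}\le\frac{4\alpha^2\eta^2}\tau.$$

This holds however the parent state was chosen. By the chain rule, the laws $P_\pm$ of the transcript, including the algorithm's own randomness, satisfy

$$d_{\mathrm{KL}}(P_+\|P_-)\le4\alpha^2\eta^2M\le\tfrac14.$$

Pinsker's inequality gives $\int\min(dP_+,dP_-)\ge1-8^{-1/2}\ge0.64$. For every output $\hat\lambda$, the average of the two errors $\frac12(\hat\lambda\mp\alpha\Delta)^2$ is at least $\frac12\alpha^2\Delta^2$. One of the two problems therefore has expected error at least

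$$0.32\,\alpha^2\Delta^2=\frac{\Delta^2}{50k^2}.$$

Multiplying by $\mu/G^2=1/5$ completes the proof. ∎

### A.4 Proof of Proposition 2

We use the notation of Section 5. Thus $k\ge1$, $0<c\le k$, $e^{\pi k/2}=\chi\sqrt N$, and $\varepsilon=e^{-\pi kF(c/k)/2}$. For $\omega\ge0$, define

$$\psi(\omega)=\int_{\mathbb R}W(s)e^{-\omega S\operatorname{sech}s}\,ds=\int_{\mathbb R}e^{iks-ic\tanh s-\omega S\operatorname{sech}s}\operatorname{sech}^2s\,ds.$$

The two integrals agree because the phase is odd. We bound $Z=\psi(0)$ from below and $|\psi(\omega)|$ from above.

**Lemma 2.** *We have $Z>0$ and $e^{-\pi k/2}/Z\le1.2\,k\varepsilon$.*

*Proof.* Fix $k$, and regard $Z$ as a function of $c$. Let $E(s)=e^{iks-ic\tanh s}\operatorname{sech}^2s$. Then

$$E'(s)=\big(ik-ic(1-\tanh^2s)-2\tanh s\big)E(s).$$

Integrate over $\mathbb R$, using $\int E\tanh s=iZ'(c)$ and $\int E\tanh^2s=-Z''(c)$. This gives $cZ''+2Z'=(k-c)Z$. Hence $Y(c)=cZ(c)$ solves the Coulomb wave equation

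$$Y''=QY,\qquad Q(c)=\frac kc-1.$$

Its initial data are $Y(0)=0$ and, by the Fourier transform of $\operatorname{sech}^2$,

$$Y'(0)=\frac{\pi k}{\sinh(\pi k/2)}\ge2\pi k\,e^{-\pi k/2}.$$

Since $Q\ge0$ on $(0,k]$, the function $Y$ is positive, increasing, and convex there. The quantity $Y'^2-QY^2$ tends to $Y'(0)^2$ at zero and has derivative $-Q'Y^2\ge0$. Therefore $Y'/Y\ge\sqrt Q$ on $(0,k]$.

Put $c_0=\min(c,1/k)$. Then $Y(c_0)\ge c_0Y'(0)$ and $c_0/c\ge k^{-2}$. Also,

$$\int_0^{c_0}\sqrt Q\le2\sqrt{kc_0}\le2,\qquad\int_0^c\sqrt Q=\frac{\pi k}2F(c/k).$$

It follows that

$$Z\ge\frac{Y(c_0)}c\exp\Big(\int_{c_0}^c\sqrt Q\Big)\ge\frac{2\pi e^{-2}}k\cdot\frac{e^{-\pi k/2}}\varepsilon.$$

Finally, $e^2/(2\pi)<1.2$. ∎

**Lemma 3.** *For all $\omega\ge0$ and $0\le y<\pi/2$,*

$$|\psi(\omega)|\le11k\,e^{D(y)},\qquad D(y)=-ky+\frac{(c\sin y-\omega S)_+}{\cos y}.$$

*Proof.* The complex integrand is holomorphic for $|\operatorname{Im}s|<\pi/2$ and decays exponentially in closed substrips. Shift the contour to $s=u+iy$. There $|\cosh s|^2=\sinh^2u+\cos^2y$, and

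$$\operatorname{Re}\big(iks-ic\tanh s-\omega S\operatorname{sech}s\big)=-ky+\frac{\cos y\,(c\sin y-\omega S\cosh u)}{\sinh^2u+\cos^2y}\le D(y).$$

Since $\int_{\mathbb R}(\sinh^2u+\cos^2y)^{-1}du\le\pi/\cos y$, we obtain $|\psi(\omega)|\le\pi e^{D(y)}/\cos y$.

Apply this bound at $y'=\min(y,\pi/2-1/k)$. The second term of $D$ is nondecreasing, so $D(y')\le D(y)+1$. Moreover, $\cos y'\ge\sin(1)/k$, and $\pi e/\sin1<11$. ∎

**From $\psi$ to the Weights.** For a Poisson variable $X$ with mean $u\le S$, we have $\mathbb E\,r^X=e^{-u(1-r)}$. Chernoff's bound gives

$$\mathbb P(X>T)\le\exp\Big(-\frac{(T-S)^2}{2T}\Big)=e^{-\pi k/2}.$$

Since $\int|W|\le2$, definition (2) implies

$$\|a\|_1\le\frac2Z,\qquad\Big|A(r)-\frac{\psi(1-r)}Z\Big|\le\frac{2e^{-\pi k/2}}Z\le2.4\,k\varepsilon\quad(|r|\le1).\tag{5}$$

Together with Lemma 2, this proves part 1.

**Fast Modes.** Write $\omega=1-r$. If $\omega S\ge c$, letting $y\uparrow\pi/2$ in Lemma 3 gives $|\psi(\omega)|\le11ke^{-\pi k/2}$. By Lemma 2 and (5),

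$$|A(r)|\le(13.2k^2+2.4k)\,\varepsilon\le16k^2\varepsilon.$$

Every $r\le\rho$ has $\omega S\ge S/\tau\ge c$, which proves part 2.

**Slow Modes.** It remains to prove part 3 when $\omega S<c$. Put $y_0=\arccos\sqrt{c/k}$ and $y_1=\arcsin(\omega S/c)$. We claim that

$$D\big(\max(y_0,y_1)\big)\le-ky_0+c\tan y_0-\omega S.$$

If $y_1\le y_0$, this follows from $\cos y_0\le1$. Otherwise, since $k\ge c$,

$$D(y_1)=-ky_1\le-ky_0-c(\sin y_1-\sin y_0)\le-ky_0+c\tan y_0-\omega S.$$

Now $e^{-ky_0+c\tan y_0}=e^{-\pi k/2}/\varepsilon$. Lemmas 2 and 3 therefore give $|\psi(\omega)|/Z\le13.2k^2e^{-\omega S}$. Combining this with (5) proves part 3. ∎

### A.5 Proof of Theorem 3

**Bound on the Bias and Second Moment.** Let $h$ be a scalar function satisfying the moment condition, and write $\bar h=h-\mathbb E_\Pi h$. For a single chain,

$$\mathbb E\sum_ta_th(z_t)-\mathbb E_\Pi h=(A(1)-1)\,\mathbb E_\Pi h+\Big\langle\frac{d\nu}{d\Pi}-1,\ A(K)\bar h\Big\rangle_{L^2(\Pi)}.$$

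By the spectral theorem and Proposition 2, the absolute value of this bias is at most

$$b:=19k^2\chi G\varepsilon.$$

By Minkowski's inequality, the second moment of $\sum_ta_th(z_t)$ is at most

$$\|a\|_1^2G^2\le V:=9k^2\chi^2N\varepsilon^2G^2.$$

The average over $N$ independent chains thus has mean-squared error at most $b^2+V/N$. This proves the second assertion.

**Bound on the Optimization Error.** The $n$th chain is independent of $\lambda_n$. Apply the bias bound to every unit projection of $g(\lambda_n,\cdot)$, and apply Minkowski's inequality to the vector itself. This gives

$$\big\|\mathbb E[\hat g_n\mid\lambda_n]-\nabla f(\lambda_n)\big\|\le b,\qquad\mathbb E\|\hat g_n\|^2\le V.$$

We now follow the averaging argument of Lacoste-Julien et al. (2012). Let $\lambda^*$ be the minimizer, $d_n=\mathbb E\|\lambda_n-\lambda^*\|^2$, and $\gamma_n=4/(\mu(n+1))$. Use nonexpansiveness of the projection, strong convexity, and the inequality $bu\le\mu u^2/4+b^2/\mu$. Together they give

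$$
\begin{aligned}
\mathbb E\big[f(\lambda_n)-f(\lambda^*)\big]&\le\Big(\frac1{2\gamma_n}-\frac\mu4\Big)d_n-\frac{d_{n+1}}{2\gamma_n}+\frac{b^2}\mu+\frac{\gamma_nV}2\\
&=\frac\mu8\big[(n-1)d_n-(n+1)d_{n+1}\big]+\frac{b^2}\mu+\frac{2V}{\mu(n+1)}.
\end{aligned}
$$

Multiply by $n$ and sum over $n=1,\dots,N$. The terms in $d_n$ telescope, and Jensen's inequality yields

$$\mathbb E\big[f(\hat\lambda)-f(\lambda^*)\big]\le\frac{b^2}\mu+\frac{4V}{\mu(N+1)}\le(361k^4+36k^2)\frac{\chi^2G^2\varepsilon^2}\mu\le400k^4\,\frac{\chi^2G^2\varepsilon^2}\mu.\qquad∎$$
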